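# Almost order-revealing grading schemes: tight bounds for perfect graders and small bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal peer grading, each of $n$ students ranks a bundle of $k$ assignments, and each assignment lies in $k$ bundles. Caragiannis, Krimpas, and Voudouris observed that learning the whole true ranking with certainty requires $k=\Omega(\sqrt n)$. We determine how much can be learnt with certainty from small bundles. For perfect graders, $k$ above an absolute constant, and $n\ge k^9$, the best scheme leaves a $\Theta(\min\{1,\frac{\log n}{k^2}\})$ fraction of the pairs undetermined in the worst case. The lower bound holds even if the assignments are distributed at random, and the upper bound is attained by a bundle graph of girth $6$. Larger girth is harmful: for even $g\ge 8$ and $n\ge k^{g+3}$, the optimum over graphs of girth at least $g$ is $\Theta(\min\{1,\frac{\log n}{k^2}\cdot\frac{\log k}{\log\log k}\})$. The same schemes achieve the optimal worst-case fraction of wrongly ordered pairs, which is $\Theta(\frac{\log k}{k^2})$. As a by-product, any $\omega(n\log n)$ budget of non-adaptive comparisons suffices to determine all but $o(n^2)$ relations of a linear order. This matches a lower bound of Alon and Azar and of Bollobás and Brightwell.

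## 1 Introduction

A massive online course has far more submissions than its staff can read. Ordinal peer grading passes the work to the students: each of them ranks a small bundle of assignments, and the partial rankings are merged. Some relations in the merged ranking follow logically from the graders' reports, and the others are estimates. A student who disputes a relation of the first kind can be shown a chain of comparisons that establishes it. How large must the bundles be for almost all relations to be of this kind, and how should they overlap?

We study these questions in the model of Caragiannis, Krimpas, and Voudouris [6], with graders who make no mistakes. They call a scheme *order-revealing* if it determines every relation, and note that this needs bundles of size $k=\Omega(\sqrt n)$. They then give up certainty and distribute the assignments by a random permutation. Their main theorem is that Borda count recovers an expected $1-O(1/k)$ fraction of the relations when the bundle graph has girth at least $6$; see also [7]. For a second rule, Random Serial Dictatorship (RSD), they conjecture $1-O(1/k^2)$ on random bundle graphs. They report that deduction through one intermediate assignment needs large bundles, and they propose studying long chains instead. Our subject is the power of such chains.

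The closest earlier work concerns Rabin's problem of *approximate sorting in one round*: choose a set of comparisons in advance that determines all but $o(n^2)$ relations of any linear order. Alon and Azar [2] and Bollobás and Brightwell [5] proved that $O(n\log n)$ comparisons are not enough. Any $\omega(n\log n\log\log n)$ budget suffices [2]; see also [1]. Bollobás and Brightwell [5] showed that the threshold for random graphs is $n\log n\log\log n/\log\log\log n$. We know of no published construction that does better. Exact sorting in one round with $k$-wise comparisons is studied by Gelles et al. [11]. Pananjady et al. [12] compare worst-case and random assignments of items to a fixed graph when comparisons are noisy.

Our results assume that $k$ exceeds an absolute constant and that $n\ge k^9$. For girth $g$ we need $n\ge k^{g+3}$. In Section 3, we prove that every scheme leaves an $\Omega(\min\{1,\log n/k^2\})$ fraction of the pairs undetermined, even under a random permutation. We construct a scheme of girth $6$ that meets this bound for *every* true ranking. So, in this range, almost all relations can be learnt with certainty exactly when $k/\sqrt{\log n}\to\infty$. We also prove that requiring girth $8$ or more multiplies the term $\log n/k^2$ by $\Theta(\log k/\log\log k)$. The main new step is the girth-$6$ construction. It adds to random bundles five overlapping layers of small order-revealing schemes, and the resulting cliques let it beat random graphs and close the gap in Rabin's problem.

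In Section 4, we turn to the fraction of correctly ordered pairs. On our schemes, RSD always recovers a $1-O(\log k/k^2)$ fraction. This improves the $1-O(1/k)$ guarantee of [6] and needs no random permutation. We show that no fixed distribution of the assignments and no rule does better in the worst case. We also show that large girth alone does not make RSD accurate. Section 5 lists open problems.

## 2 Problem statement and notation

An *$(n,k)$-bundle graph* is a simple $k$-regular bipartite graph $G=(U,V,E)$ with $|U|=|V|=n$. The nodes of $U$ are the *elements* (assignments). The nodes of $V$ are the *bundles*, which we identify with their neighbourhoods. By a matching argument, the bundles can be handed out so that nobody grades her own work [6]. The *comparison graph* $\Gamma$ has node set $U$ and an edge between any two elements that share a bundle. Its degrees are at most $k(k-1)<k^2$. Two disjoint sets of elements are *joined* if $\Gamma$ has an edge between them.

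The *ground truth* is a linear order $\succ$ on $U$. The *profile* consists of its restrictions to the bundles. A ranking of $U$ is *consistent* if it induces this profile. A *chain* is a path $z_0,\dots,z_j$ of $\Gamma$ with $j\ge1$ and $z_0\succ\dots\succ z_j$, and we then say that $z_0$ *dominates* $z_j$. Domination is a strict partial order whose linear extensions are the consistent rankings. Hence the profile determines the order of two elements exactly when one dominates the other. We call such a pair *revealed* and every other pair *hidden*.

Let $\mathrm{hid}(G,\succ)$ be the fraction of the $\binom n2$ pairs that are hidden, and put
$$\mathrm{hid}(G)=\max_{\succ}\mathrm{hid}(G,\succ).$$
The random permutation used in [6] amounts to taking $\succ$ uniformly at random. The *error* of a ranking is the fraction of pairs on which it disagrees with $\succ$.

With perfect graders, the serial phase of RSD computes the domination order. Its completion phase repeatedly picks a uniformly random undecided pair, orders it by a fair coin, and takes the transitive closure. The output is always consistent.

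All implied constants are absolute, and $k_0$ denotes a sufficiently large absolute constant. We use the projective plane of prime order $p$, which is the order-revealing scheme of [6]. It has $p^2+p+1$ points, every line has $p+1$ points, every point is on $p+1$ lines, and any two points are on exactly one line.

The next lemma allows us to ignore regularity when designing schemes. It uses a switching argument in the style of Erdős and Sachs [10].

**Lemma 1.** *Let $k\ge2$, $g\ge4$, and $|U|=n>10k^g$. Consider a family of subsets of $U$, each of size at most $k$, such that every element is in at most $k/3$ sets and the incidence graph has girth at least $g$. Then there is an $(n,k)$-bundle graph of girth at least $g$ in which each of these sets is contained in a bundle.*

*Proof.* At most $k^g$ nodes lie within distance $g-1$ of any node. So, while more than $k^g$ sets have size at most $k/2$, two of them are at distance at least $g$. Replace these two by their union, which preserves the hypotheses. At the end there are at most $2n/3+k^g\le n$ sets. Add empty sets until there are $n$, and call the edges of the incidence graph *fixed*.

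Among its bipartite supergraphs on the same two sides with degrees at most $k$ and girth at least $g$, take one with the most edges. Suppose it is not $k$-regular. Then some element $u$ and some bundle $v$ have degree below $k$. Let $Z$ be the set of nodes within distance $g$ of $u$ or $v$, so $|Z|\le4k^g$. Every element outside $Z$ has degree $k$, since otherwise we could connect it to $v$. These elements carry at least $(n-|Z|)\cdot 2k/3>k|Z|$ non-fixed edges. Hence some non-fixed edge $u'v'$, with $u'\in U$, has both ends outside $Z$.

Replace $u'v'$ by $uv'$ and $u'v$. A new cycle contains an old path from $\{u,v\}$ to $\{u',v'\}$, or an old path from $u'$ to $v'$ that avoids the edge $u'v'$. Such a path has length at least $g-1$. So the girth is still at least $g$ and we have gained an edge, a contradiction. ∎

## 3 Analysis of the hidden fraction

**Theorem 2.** *Let $k\ge k_0$, let $g\ge6$ be even, and let $n\ge k^{g+3}$. The minimum of $\mathrm{hid}(G)$ over all $(n,k)$-bundle graphs of girth at least $g$ is*
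$$\Theta\left(\min\left\{1,\frac{\log n}{k^2}\right\}\right)\ \text{ if } g=6,\qquad
\Theta\left(\min\left\{1,\frac{\log n}{k^2}\cdot\frac{\log k}{\log\log k}\right\}\right)\ \text{ if } g\ge8.$$
*The first lower bound holds for every $(n,k)$-bundle graph with $n\ge k^9$, whatever its girth, and even in expectation over a uniformly random ground truth.*

We start with the lower bounds. The first is a path count that is standard for random graph orders (see, e.g., [14]).

**Lemma 3.** *Let $\varepsilon=\min\{1,\frac{\ln n}{2k^2}\}$. For every $(n,k)$-bundle graph with $n\ge2$ and a uniformly random ground truth, $\mathbb E[\mathrm{hid}(G,\succ)]\ge\varepsilon-4/\sqrt n$.*

*Proof.* Order the elements by independent uniform values in $[0,1]$. Call a pair *close* if its values differ by at most $\varepsilon$. Each pair is close with probability at least $\varepsilon$.

There are at most $nk^{2j}$ directed paths with $j$ edges in $\Gamma$. Each is a chain with close endpoints with probability at most $\varepsilon^j/j!$. So the expected number of close revealed pairs is at most $ne^{\varepsilon k^2}\le n^{3/2}$. Divide by $\binom n2\ge n^2/4$. ∎

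In particular, for fixed $k$ the serial phase of RSD decides a vanishing fraction of the pairs as $n$ grows, on every bundle graph. Chains alone therefore cannot account for the performance conjectured in [6].

For larger girth we use a ground truth made of layers of independent sets, in the spirit of the lower bounds of [2, 5]. The layers come from the following colouring theorem.

**Lemma 4 (Alon, Krivelevich, and Sudakov [3]).** *There is a constant $C\ge1$ with the following property. If a graph has degrees at most $d$ and every neighbourhood spans at most $d^2/f$ edges, where $2\le f\le d^2$, then its chromatic number is at most $Cd/\ln f$.*

**Lemma 5.** *Let $k\ge k_0$, $n\ge k^9$, and $\max\{16,e^C\}\le f\le k$. If every neighbourhood in $\Gamma$ spans at most $k^4/f$ edges, then*
$$\mathrm{hid}(G)=\Omega\left(\min\left\{1,\frac{\log n}{k^2}\cdot\frac{\log f}{\log\log f}\right\}\right).$$
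*If $G$ has girth at least $8$, the hypothesis holds with $f=k$.*

*Proof.* By Lemma 4, we can partition $U$ into $\chi=\lceil Ck^2/\ln f\rceil$ independent sets, some possibly empty. Note that $2\le\chi\le k^2$. Put
$$\alpha=1+\frac{2k^2}{\chi},\qquad r=\left\lfloor\frac12\min\left\{\chi,\frac{\ln n}{\ln\alpha}\right\}\right\rfloor .$$
Since $\alpha\le k^3$, we have $r\ge1$. Arrange the classes in uniformly random order and order each class arbitrarily. Call a pair *close* if the positions of its classes differ by at most $r$. Each pair is close with probability at least $r/\chi$.

A directed path with $j$ edges can be a chain with close endpoints only if its nodes lie in distinct classes and $j\le r$. Given the position of the first class, there are at most $\binom rj$ suitable placements of the other classes. Each has probability $1/((\chi-1)\cdots(\chi-j))\le(2/\chi)^j$. So the expected number of close revealed pairs is at most
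$$n\sum_{j=1}^r\binom rj\left(\frac{2k^2}{\chi}\right)^j\le n\alpha^r\le n^{3/2}.$$
It follows that
$$\mathrm{hid}(G)\ge\frac r\chi-\frac4{\sqrt n}\ge\frac r{2\chi}\ge\frac18\min\left\{1,\frac{\ln n}{\chi\ln\alpha}\right\}.$$
The first claim follows because $\alpha\le1+2\ln f$.

If $G$ has girth at least $8$, every triangle of $\Gamma$ lies inside a bundle, since otherwise it gives a $6$-cycle of $G$. So every neighbourhood spans at most $k\binom{k-1}2\le k^3$ edges. ∎

We now turn to the upper bounds, which both follow from one sufficient condition. For a family $\mathcal F$ of sets, with repetitions allowed, define the *excess* of a set $X$ as
$$\mathrm{ex}(X)=\sum_{F\in\mathcal F}\max\{|F\cap X|-1,\,0\}.$$

**Definition 6.** Let $b,q,w$ be positive integers and let $L\ge2$. A set $U'\subseteq U$ is *$(b,q,w,L)$-spreading* if there is a family $\mathcal F$ of cliques of $\Gamma$ such that the following hold for subsets of $U'$.

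- **(P1)** $\mathrm{ex}(X)\le2|X|$ whenever $|X|\le2b$.
- **(P2)** $\mathrm{ex}(X)>2Lw$ whenever $|X|=w$.
- **(P3)** For any pairwise disjoint sets $A_1,\dots,A_q,B_1,\dots,B_q$ of size $b$, some $A_i$ is joined to more than $q/2$ of the sets $B_j$.

In the next three lemmas we fix such a set $U'$ and an arbitrary ground truth, and we write
$$h=qb,\qquad W=w(1+\lfloor\log_Ln\rfloor),\qquad R=4W+8h.$$
Definition 6 does not involve the ground truth, so each statement also holds with the order reversed.

The first lemma is the key step. It uses the random labelling that Cohen [8] introduced for estimating the sizes of reachability sets.

**Lemma 7.** *In any set $T\subseteq U'$, fewer than $W$ elements dominate fewer than $2b$ elements of $T$.*

*Proof.* Let $S$ be the set of these elements and suppose that $|S|\ge W$. For $x\in S$, let $D(x)$ consist of $x$ and the elements of $S$ that dominate $x$. By the pigeonhole principle, $\lfloor\log_L|D(x)|\rfloor$ is constant on some $X\subseteq S$ with $|X|=w$.

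Take a uniformly random permutation of $S$, and label each $x\in X$ by the first element of $D(x)$ in this permutation. If $x,y\in X$ and $x$ dominates $y$, then $D(x)\subseteq D(y)$. Their labels therefore coincide with probability $|D(x)|/|D(y)|\ge1/L$.

For each $F\in\mathcal F$, list $F\cap X$ according to the ground truth and record its consecutive pairs. This gives $\mathrm{ex}(X)$ pairs, counted with multiplicity. In each of them one element dominates the other, because $F$ is a clique. By (P2), for some permutation more than $2w$ recorded pairs have equal labels.

Fix this permutation, and let $X_z$ be the set of elements with label $z\in S$. Each of them equals $z$ or is dominated by $z$, so $|X_z|\le2b$. At most $\max\{|F\cap X_z|-1,0\}$ of the pairs recorded for $F$ lie in $X_z$. By (P1), the number of recorded pairs with equal labels is at most
$$\sum_z\mathrm{ex}(X_z)\le2\sum_z|X_z|=2w,$$
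a contradiction. ∎

Property (P3) now takes us from $2b$ to $h$ in a single step.

**Lemma 8.** *Every $S\subseteq U'$ with $|S|\ge R$ contains an element that dominates at least $h$ elements of $S$.*

*Proof.* Let $T\subseteq U'$ have at least $2W$ elements. By Lemma 7 and its reverse, some element of $T$ dominates at least $2b$ elements of $T$ and is dominated by at least $2b$ others. Thus $T$ contains disjoint sets $P,Q$ of size $2b$ such that every element of $P$ dominates every element of $Q$.

Split $S$ into a better part and a worse part, each of size at least $2W+4h$. By repeated extraction, we find $q$ such pairs $(P_i,Q_i)$ in the better part and $q$ such pairs $(P'_j,Q'_j)$ in the worse part, with all sets disjoint. Apply (P3) to arbitrary $b$-element subsets $A_i\subseteq Q_i$ and $B_j\subseteq P'_j$. Some $Q_i$ is joined to $P'_j$ for more than $q/2$ indices $j$. Each joining edge has its better end in $Q_i$. So any element of $P_i$ dominates all of $Q'_j$ for these indices, which is more than $(q/2)\cdot2b=h$ elements. ∎

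The remaining step uses only that large sets are joined, as in Pippenger's work on sorting with expanders [13].

**Lemma 9.** *At most $4nR$ pairs of elements of $U'$ are hidden.*

*Proof.* Number the elements of $U'$ as $1,\dots,n'$ from best to worst. Let $\rho(x)$ be the least $j$ such that $x$ dominates $h$ elements of $\{x+1,\dots,j\}$, or $n'+1$ if there is none. For every $j\le n'$, Lemma 8 shows that the set $\{x:x\le j<\rho(x)\}$ has fewer than $R$ elements. Summing over $j$ gives $\sum_x(\rho(x)-x)\le nR$.

Symmetrically, let $\lambda(y)$ be the greatest $j$ such that $y$ is dominated by $h$ elements of $\{j,\dots,y-1\}$, or $0$ if there is none. Then $\sum_y(y-\lambda(y))\le nR$.

By (P3), any two disjoint $h$-element subsets of $U'$ are joined. Hence $\rho(x)<\lambda(y)$ implies that $x$ dominates $y$. A hidden pair $x<y$ must therefore have $\lambda(y)\le\rho(x)$, which gives
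$$y-x\le2(\rho(x)-x)\quad\text{or}\quad y-x\le2(y-\lambda(y)).$$
Each of these inequalities holds for at most $2nR$ pairs. ∎

We next construct large spreading sets. Assume the hypotheses of Theorem 2, and fix a prime $p\in[k/80,k/40]$. Put
$$b=\lfloor n/k^5\rfloor,\qquad t=\lfloor k/6\rfloor,\qquad m=\lceil3n/k\rceil,\qquad M=\lceil3n/p^2\rceil .$$
Let $q$ be the least even integer with $h=qb\ge6000\,n\ln k/k^2$. For $k\ge k_0$ and $n\ge k^9$, we have $h=O(n\log k/k^2)$ and
$$q\le k^4\le b,\qquad \frac hm\le\frac1{20},\qquad \frac{h^2}m\ge k^6,\qquad \frac{th^2}{20m}\ge15h\ln k. \tag{1}$$
The last inequality uses $t/m\ge k^2/(20n)$.

Choose independently and uniformly $t$ maps $U\to\{1,\dots,m\}$ and five maps $U\to\{1,\dots,M\}$. We call their fibres the *fine blocks* and the *coarse blocks*, respectively. The fibres of a map $\varphi$ contribute $|X|-|\varphi(X)|$ to the excess of $X$. An element is *bad* if it lies in a fine block with more than $k$ elements, in a coarse block with more than $p^2$ elements, or on a cycle of length less than $g$ in the incidence graph of all the blocks.

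**Lemma 10.** *With positive probability, all of the following hold.*

1. *At most $n/k^2$ elements are bad.*
2. *The fine blocks and the coarse blocks each satisfy (P1) on $U$.*
3. *The fine blocks satisfy (P2) on $U$ with $w=h$ and $L=\ln k$. The coarse blocks satisfy it with $w=5M+1$ and $L=2$.*
4. *Property (P3) holds on $U$ when "joined" means that some fine block meets both sets.*

*Proof.* We show that each item fails with probability $O(1/k)$. Observe that $t/m$ and $5/M$ are both at most $k^2/(18n)$.

*Item 1.* Under a given fine map, a given element lies in an oversized block with probability at most $\binom nk m^{-k}\le(e/3)^k$. For a coarse map the bound is $(e/3)^{p^2}$. The incidences required by a cycle of length $2j$ are either incompatible or independent. So the expected number of such cycles with a marked element is at most $n^j(t/m+5/M)^j\le k^{2j}$. The sum over $j<g/2$ is at most $k^g\le n/k^3$. The expected number of bad elements is thus $O(n/k^3)$, and Markov's inequality applies.

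*Item 2.* Let $|X|=x\le2b$, and expose the $tx$ values of the fine maps on $X$ one at a time. The excess counts the values that repeat an earlier value of the same map. Each value does so with conditional probability at most $x/m$. The probability that some set of size $x$ has excess at least $2x$ is therefore at most
$$\binom nx\binom{tx}{2x}\left(\frac xm\right)^{2x}\le\left(\frac{e^3nt^2x}{4m^2}\right)^x\le\left(\frac{k^4x}n\right)^x\le\left(\frac2k\right)^x.$$
Now sum over $x\ge1$. The same calculation applies with $(5,M)$ in place of $(t,m)$.

*Item 3.* For the coarse blocks, we always have $\mathrm{ex}(X)\ge5(|X|-M)$, which exceeds $4|X|$ when $|X|=5M+1$.

For a fine map $\varphi$ and a fixed set $Y$ of size $h/2$, the same exposure argument and (1) give
$$\Pr\big[\,|\varphi(Y)|\le h/4\,\big]\le2^{h/2}\left(\frac h{2m}\right)^{h/4}\le e^{-h/2}. \tag{2}$$
Split a set $X$ of size $h$ into halves $Y$ and $Y'$. Let $\xi$ be the number of elements of $Y'$ that are mapped into $\varphi(Y)$. The map $\varphi$ contributes at least $\xi$ to $\mathrm{ex}(X)$. Conditioning on its values on $Y$, and using (1) and (2), we get
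$$\mathbb E[e^{-\xi}]\le e^{-h/2}+\left(1-\frac h{8m}\right)^{h/2}\le e^{-h^2/(20m)}.$$
The $t$ maps are independent, so $\mathbb E[e^{-\mathrm{ex}(X)}]\le k^{-15h}$ by (1). Hence $\Pr[\mathrm{ex}(X)\le2h\ln k]\le k^{-13h}$. There are at most $(en/h)^h\le k^{2h}$ sets $X$.

*Item 4.* A failure is witnessed by sets $A_i,B_j$ as in (P3) and index sets $J_1,\dots,J_q$ of size $q/2$ such that, for every $i$, no fine block meets both $A_i$ and $Y_i=\bigcup_{j\in J_i}B_j$. Since $q^2\le h$, the number of possible witnesses is at most $(en/b)^{2h}2^{q^2}\le k^{11h}$.

Fix a witness and a fine map $\varphi$, and expose $\varphi$ on $\bigcup_jB_j$. If $|\varphi(Y_i)|>h/4$ for all $i$, then each of the $h$ elements of $\bigcup_iA_i$ has to avoid more than $h/4$ values. By (1) and (2), the map is compatible with the witness with probability at most
$$qe^{-h/2}+\left(1-\frac h{4m}\right)^h\le(q+1)e^{-h^2/(4m)}\le e^{-h^2/(20m)}.$$
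All $t$ maps are compatible with probability at most $k^{-15h}$, and a union bound completes the proof. ∎

*Proof of Theorem 2.* The lower bounds follow from Lemmas 3 and 5. In Lemma 3 we have $4/\sqrt n\le\varepsilon/2$, because $n\ge k^9$.

For the upper bounds, fix maps as in Lemma 10. Let $U'$ be the set of elements that are not bad, and replace every block by its intersection with $U'$. The incidence graph of the blocks now has girth at least $g$. Fine blocks have at most $k$ elements and coarse blocks at most $p^2$. Items 2–4 remain true for subsets of $U'$.

Suppose first that $g\ge8$. Apply Lemma 1 to the fine blocks. In the resulting bundle graph they are cliques of $\Gamma$, so $U'$ is $(b,q,h,\ln k)$-spreading. Therefore
$$R=O\left(\frac{n\log k}{k^2}\cdot\frac{\log n}{\log\log k}\right).$$

Now let $g=6$. Identify each coarse block with a set of points in its own copy of the projective plane of order $p$, and take its intersections with the lines. Consider these sets together with the fine blocks. All of them have size at most $k$, and each element lies in at most $t+5(p+1)\le k/3$ of them. Two elements share at most one block, and hence at most one of these sets. So Lemma 1 gives a bundle graph of girth at least $6$ in which all fine and coarse blocks are cliques of $\Gamma$. The coarse blocks provide (P1) and (P2), and the fine blocks provide (P3). Thus $U'$ is $(b,q,5M+1,2)$-spreading, and
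$$R=O(M\log n+h)=O\left(\frac{n\log n}{k^2}\right).$$

In both cases, at most $n^2/k^2$ pairs contain a bad element. By Lemma 9, at most $4nR$ other pairs are hidden, whatever the ground truth is. ∎

The comparison graph of the girth-$6$ scheme settles the order of growth in Rabin's problem.

**Corollary 11.** *For all sufficiently large $n$ and $n^{-1/5}\le\varepsilon\le1$, there is a fixed set of $O(\varepsilon^{-1}n\log n)$ pairwise comparisons that determines all but $\varepsilon\binom n2$ relations of every linear order on $n$ elements.*

*Proof.* Take $k=\lceil C'\sqrt{\varepsilon^{-1}\ln n}\,\rceil$ for a large constant $C'$. For large $n$ we have $k\ge k_0$ and $n\ge k^9$. Theorem 2 gives a bundle graph with $\mathrm{hid}(G)\le\varepsilon$, and its comparison graph has at most $nk^2/2$ edges. ∎

Letting $\varepsilon$ tend to zero slowly shows that any $\omega(n\log n)$ budget suffices for approximate sorting in one round. By [2, 5], $O(n\log n)$ does not.

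## 4 Consequences for aggregation rules

A rule may order a hidden pair correctly, so its error can be much smaller than the hidden fraction. The next theorem determines the optimal worst-case error, whose order does not depend on $n$. Its lower bound uses a standard argument for finding two large sets with no edge between them (compare [4]).

**Theorem 12.** *Let $k\ge k_0$ and $n\ge k^9$. For every $(n,k)$-bundle graph and every aggregation rule, possibly randomized, some ground truth gives expected error at least $\frac{\ln k}{40k^2}$. On each graph constructed for Theorem 2, and for every ground truth, every consistent ranking has error $O(\frac{\log k}{k^2})$. This includes every output of RSD.*

*Proof.* Put $a=\lfloor n\ln k/(8k^2)\rfloor$ and let $T\subseteq U$ have at least $n/2$ elements. Draw a uniformly random $a$-element subset $A$ of $T$. It misses the closed neighbourhood in $\Gamma$ of a given $y\in T$ with probability at least
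$$(1-4k^2/n)^a\ge e^{-8ak^2/n}\ge1/k.$$
Since $n/(2k)\ge a$, the set $T$ contains two disjoint $a$-element sets that are not joined. Repeated extraction gives at least $n/(4a)$ such pairs $(A_i,B_i)$, with all sets disjoint.

Consider the rankings $A_1,B_1,A_2,B_2,\dots$ and $B_1,A_1,B_2,A_2,\dots$, both followed by the set of remaining elements, with the same order inside each set. They induce the same profile and disagree on at least $na/4$ pairs. So, for one of them, the rule misorders at least $na/8$ pairs in expectation. This is an error of at least $a/(4n)\ge\ln k/(40k^2)$.

For the upper bound, put $\beta=h+n/k^2$. In our graphs, any two disjoint sets of at least $\beta$ elements are joined, by (P3). Let $\tau(x)$ and $\sigma(x)$ be the positions of $x$ in the ground truth and in a consistent ranking. Let $T_j$ and $S_j$ be the sets of the top $j$ elements in these two rankings.

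The sets $T_j\setminus S_j$ and $S_j\setminus T_j$ have equal size, and the rankings disagree on every pair between them. Hence they are not joined, and each has fewer than $\beta$ elements. By the Diaconis–Graham inequality [9], the number of disagreements is at most $\sum_x|\sigma(x)-\tau(x)|$. This sum equals
$$\sum_j|T_j\,\triangle\,S_j|\le2n\beta=O(n^2\log k/k^2).\qquad ∎$$

In the lower bound, the ground truth is chosen after the assignments have been distributed. It therefore does not conflict with the conjecture of [6], which concerns a random distribution.

In the experiments of [6], RSD performs poorly on disjoint unions of small projective planes. Theorem 2 shows that this failure persists at far larger girth.

**Theorem 13.** *For every sufficiently large $k$, there is a disconnected bundle graph of degree $k$ and girth $\Omega(k^2/\log^2k)$ on which RSD has expected error at least $1/12000$ for every ground truth.*

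*Proof.* Let $g$ be the largest even integer not exceeding $ck^2/\ln^2k$, and put $N=5k^{g+3}$. If the constant $c>0$ is small enough, Theorem 2 gives an $(N,k)$-bundle graph $H$ of girth at least $g$ with $\mathrm{hid}(H)\le1/100$. Take two disjoint copies of $H$, with element sets $U_1$ and $U_2$, and fix a ground truth.

Call an element *typical* if it belongs to at most $N/10$ hidden pairs within its own copy. Each copy contains at most $N^2/200$ hidden pairs, so at most $N/10$ of its elements are not typical. Divide each copy into its best fifth, its worst fifth, and its middle. There are $9N^2/25$ pairs between the two middles. By symmetry, assume that the ground truth favours $U_1$ in at most half of them.

The first step of the completion phase chooses among at most $2N^2$ pairs, which include all pairs between the copies. With probability at least $(N/10)^2/(4N^2)=1/400$, it places a typical element of the worst fifth of $U_1$ above a typical element of the best fifth of $U_2$. By transitivity, at least $N/2$ middle elements of $U_1$ are then placed above at least $N/2$ middle elements of $U_2$. At least $N^2/4-9N^2/50=0.07N^2$ of these decisions are wrong. The expected error is thus at least $0.07/800>1/12000$. ∎

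On the same graph, Borda has expected error $O(1/k)$ under a random permutation [6]. So the girth hypothesis that suffices for Borda gives no vanishing error bound for RSD.

## 5 Discussion

Short cycles play different roles in estimation and in deduction. Excluding $4$-cycles improves the known guarantee for Borda, and we have shown that it costs at most a constant factor in the hidden fraction. Excluding $6$-cycles as well can cost an unbounded factor. More generally, Lemma 5 shows that when $k^2/\log n\to\infty$ and $n\ge k^9$, a scheme within a constant factor of the optimum must have an element whose neighbourhood in $\Gamma$ spans $\Omega(k^4)$ edges.

Our bounds are asymptotic and the constants are large, so they do not recommend a bundle size for an actual course. The leading constants in Theorems 2 and 12 remain open, as does an explicit construction that matches them. We also do not know whether, under a random permutation, RSD becomes accurate on all bundle graphs once the girth exceeds some function of $k$. Theorem 13 shows that such a function must be $\Omega(k^2/\log^2k)$.

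Finally, all our results assume perfect graders. If some graders may be wrong, certifying a relation requires several chains that rely on different graders. It would be interesting to determine the bundle size needed in that setting.

## References

[1] M. Ajtai, J. Komlós, W. Steiger, and E. Szemerédi. Almost sorting in one round. *Advances in Computing Research* 5, 1989.

[2] N. Alon and Y. Azar. Sorting, approximate sorting, and searching in rounds. *SIAM Journal on Discrete Mathematics* 1(3):269–280, 1988.

[3] N. Alon, M. Krivelevich, and B. Sudakov. Coloring graphs with sparse neighborhoods. *Journal of Combinatorial Theory, Series B* 77:73–82, 1999.

[4] M. Axenovich, J.-S. Sereni, R. Snyder, and L. Weber. Bipartite independence number in graphs with bounded maximum degree. *SIAM Journal on Discrete Mathematics* 35, 2021.

[5] B. Bollobás and G. Brightwell. Graphs whose every transitive orientation contains almost every relation. *Israel Journal of Mathematics* 59:112–128, 1987.

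[6] I. Caragiannis, G. A. Krimpas, and A. A. Voudouris. Aggregating partial rankings with applications to peer grading in massive online open courses. arXiv:1411.4619, 2014.

[7] I. Caragiannis, G. A. Krimpas, and A. A. Voudouris. How effective can simple ordinal peer grading be? arXiv:1602.07985, 2016.

[8] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55:441–453, 1997.

[9] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B* 39:262–268, 1977.

[10] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12, 1963.

[11] R. Gelles, Z. Lotker, and F. Mallmann-Trenn. Sorting in one and two rounds using $t$-comparators. *DISC*, 2024. arXiv:2405.12678.

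[12] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

[13] N. Pippenger. Sorting and selecting in rounds. *SIAM Journal on Computing* 16:1032–1038, 1987.

[14] B. Pittel and R. Tungol. A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms* 18, 2001.
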